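\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bK}{\bar K}
\newcommand{\bN}{\bar N}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}{Condition}

\title{Near-Tight Gradient Sample Bounds for Tensor Methods\\
with Fresh Samples in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
To reach an $\epsilon$-stationary point of a non-convex finite sum, the sub-sampled tensor method of Lucchi and Kohler visits about $\epsilon^{-4/3}$ points and draws about $\epsilon^{-10/3}$ gradients, $\epsilon^{-8/3}$ Hessians and $\epsilon^{-2}$ third derivatives. We determine how far this gradient budget can be lowered when the components and their first three derivatives are Lipschitz, function values are exact, and every sampled component is used once. Suppose that the budgets for points, Hessians and third derivatives are multiplied by $J,A_2,A_3\ge1$. Up to logarithmic factors, the gradient budget can then be divided by
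\[
\lambda^*=\max\big\{\min\{A_2,\,J^5\},\ \min\{A_3^{1/3},\,J\}\big\}
\]
and by no more, as long as $\lambda^*\le\epsilon^{-4/3}$. The lower bound covers all randomized algorithms that make $\mathrm{poly}(1/\epsilon)$ oracle calls, on instances whose dimension and number of components are larger polynomials in $1/\epsilon$. In particular, with $\epsilon^{-4/3}$ points the exponent $10/3$ is optimal even if Hessians and third derivatives are exact. The matching algorithms find first-order stationary points, and their sample sizes depend only logarithmically on the dimension.
\end{abstract}

\section{Introduction}

Our subject is the cost of finding an $\epsilon$-stationary point of a smooth non-convex finite sum, that is, a point $x\in\R^d$ with
\begin{equation}
\|\nabla f(x)\|\le\epsilon,\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),
\label{eq:problem}
\end{equation}
when $n$ is so large that derivatives have to be estimated from random components.

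With exact derivatives up to order three, $\Theta(\epsilon^{-4/3})$ evaluations are necessary and sufficient in high dimension \citep{birgin,carmon20}. The sub-sampled tensor method (STM) of \citet{lk} is designed to keep this iteration count. At each iterate it draws three new batches, one per derivative, and it tests the resulting step with an exact function value. Apart from logarithms and powers of $d$, the iteration count, batch sizes and sample totals stated for STM are
\begin{equation}
\bK:=\epsilon^{-4/3},\qquad (n_1,n_2,n_3):=(\epsilon^{-2},\epsilon^{-4/3},\epsilon^{-2/3}),\qquad \bN_j:=\bK n_j .
\label{eq:budgets}
\end{equation}
As a function of $\epsilon$, the $\bN_1=\epsilon^{-10/3}$ gradient samples dominate. Higher derivatives describe how the gradient changes, so one may hope to replace some gradients by additional Hessians or tensors. We ask at what rate this exchange can be made.

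We answer this question, up to logarithmic factors, for algorithms that use every sampled component once, as STM does, and under its smoothness assumption. For $1\le\lambda\le\bK$, there are two ways to solve \eqref{eq:problem} with $\lambda$ times fewer gradients (Thm.~\ref{th:upper}):
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & points & gradients & Hessians & third derivatives\\
\midrule
STM & $\bK$ & $\bN_1$ & $\bN_2$ & $\bN_3$\\
transport by Hessians & $\lambda^{1/5}\bK$ & $\bN_1/\lambda$ & $\lambda\bN_2$ & $\bN_3$\\
transport by tensors & $\lambda\bK$ & $\bN_1/\lambda$ & $\bN_2$ & $\lambda^3\bN_3$\\
\bottomrule
\end{tabular}
\end{center}
Our main result (Thm.~\ref{th:lower}) is that there is no third way when the dimension and $n$ are polynomially larger than the number of oracle calls. A randomized algorithm that saves a factor $\lambda$ must pay both surcharges of one of the last two rows. Together, the two theorems give the formula in the abstract (Cor.~\ref{cor:main}).

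Two consequences concern STM directly. First, its gradient batch is optimal up to logarithms at its iteration count, however large the other two batches are. Second, sampled third derivatives have a use beyond building a better model, since they can stand in for gradients. For $\lambda<\epsilon^{-1/3}$ this takes fewer samples than doing so with Hessians, but more points.

\section{Related work}

\paragraph{Sub-sampled models and variance reduction.}
Sub-sampled cubic regularization \citep{kl,trip} uses $\tO(\epsilon^{-7/2})$ gradients. Evaluating one component at two points lowers the count to $\bigO(\epsilon^{-3})$ \citep{fang}; such reuse lies outside our model. The closest earlier work is that of \citet{arjevani20}. They reach $\bigO(\epsilon^{-3})$ with fresh samples by integrating sampled Hessians along each step. Our Hessian transport is their idea, implemented with the stratified antithetic quadrature of \citet{haber} in order to save points. Our tensor transport samples gradients at extrapolated points, as implicit gradient transport does \citep{arnold,cutkosky}, and removes the resulting bias with sampled third derivatives. The dyadic schedule that organizes both appears in \citet{arora}.

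\paragraph{Lower bounds.}
\citet{arjevani20} also prove that $\Omega(\epsilon^{-3})$ calls are needed with bounded-variance estimates of any fixed number of derivatives. For finite sums in which a call returns all derivatives of a chosen component, \citet{wu26a} obtain tight bounds, improving on \citet{emmenegger}. These results count calls in total. They do not separate the derivative orders or restrict the number of points, and so they leave open whether $\bN_1$ is necessary for STM. Trade-offs between exact gradients and exact Hessians are known in the opposite regime, where Hessians are the scarce resource \citep{wu26b}. We borrow the chain of hidden directions from \citet{carmon20} and the smooth selection of its last active link from \citet{arjevani23}. Hiding an integral among many independent bumps goes back to \citet{bakhvalov}. To our knowledge, the random field through which we combine these devices is new.

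\paragraph{Third-order rates without an accurate tensor.}
STM approximates the third derivative in spectral norm, which brings a power of $d$ into its batch size. \citet{hezhang} attain $\tO(\epsilon^{-4/3})$ with exact gradients and Hessians alone. Lemma~\ref{lem:step} is a noise-tolerant step in the same spirit. It follows the principle of \citet{carmon17} that an inner iteration either converges or exposes a descent direction.

\section{Formulation}

\subsection{Notation \& assumptions}

We write $\|\cdot\|$ for the Euclidean norm and the tensor norms it induces. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\tO$ hides constants and powers of $\log(2d/\epsilon)$. We use the smoothness assumption of \citet{lk} with all constants normalized.

\begin{assumption}
\label{a:smooth}
Every $f_i$ belongs to $C^3(\R^d)$, and $f_i,\nabla f_i,\nabla^2f_i,\nabla^3f_i$ are $1$-Lipschitz. Moreover, $f(0)-\inf f\le1$.
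\end{assumption}

\subsection{Oracle and budgets}

A \emph{call} names a point $x$ and an order $j\in\{0,1,2,3\}$. For $j=0$ it returns the exact value $f(x)$. For $j\ge1$ it returns $\nabla^jf_i(x)$, where $i$ is drawn uniformly and independently of the past. An algorithm chooses its calls and its output as measurable functions of earlier answers and a random seed. Memory and computation are unrestricted.

An algorithm has \emph{budgets} $(K,N_1,N_2,N_3)$ if it always makes at most $N_j$ calls of order $j$, and its calls of orders two and three involve at most $K$ distinct points. For STM, $K$ is at most the number of iterations. Points at which only values or gradients are requested do not count towards $K$.

\subsection{Algorithm}

In this subsection and in Section~\ref{sec:sampling} we work in rescaled units. Let $\eta:=10^{-6}$ and $\delta:=(\eta\epsilon)^{1/3}$, and replace $f_i(x)$ by $f_i(\delta x)/(\epsilon\delta)$. The goal becomes $\|\nabla f\|\le1$, and
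\begin{equation}
\|\nabla^jf_i\|\le\sqrt{n_j}\quad(j=1,2,3),\qquad \nabla^3f\text{ is $\eta$-Lipschitz},\qquad f(0)-\inf f\le100\bK .
\label{eq:rescaled}
\end{equation}

\begin{condition}
\label{cond}
At the point $x$ we have a vector $g$ and a symmetric matrix $B$ with $\|g-\nabla f(x)\|\le\eta$ and $\|B-\nabla^2f(x)\|\le\eta$. Each requested product $\hat T[a,b]\in\R^d$ is within $\eta\|a\|\|b\|$ of $\nabla^3f(x)[a,b]$.
\end{condition}

\begin{lemma}
\label{lem:step}
Under Condition~\ref{cond}, $\bigO(\log(2/\epsilon))$ products and at most eight function values suffice to find a step $s$ with $\|s\|\le1$ and to certify one of the statements $\|\nabla f(x+s)\|\le1$ and $f(x+s)\le f(x)-\eta$.
\end{lemma}

\begin{proof}
Let $T=\nabla^3f(x)$ and $q(s)=\ip gs+\frac12B[s]^2+\frac16T[s]^3$. For $\|s\|\le1$, Taylor's theorem gives
\[
|f(x+s)-f(x)-q(s)|\le2\eta,\qquad \|\nabla f(x+s)-\nabla q(s)\|\le3\eta .
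\]
To certify a decrease, it is therefore enough to list at most eight steps in the unit ball, one of which has $q\le-3\eta$, and to take the one with the smallest function value.

If $B$ has a unit eigenvector $v$ with eigenvalue at most $-1$, then $q(v)+q(-v)\le-1$ and we list $\pm v$. Otherwise $M:=B+2I\succeq I$. Let $\|h\|_M=M[h,h]^{1/2}\ge\|h\|$, let $\|\cdot\|_*$ be the dual norm, and put $\kappa=1/200$.

Suppose $\|g\|_*\ge\kappa$, and let $h=-\frac\kappa2M^{-1}g/\|g\|_*$. The cubic terms cancel in
\[
8q(h)+q(-2h)=6\ip gh+6B[h]^2\le-3\kappa^2+\tfrac32\kappa^2 .
\]
So one of $h$ and $-2h$ has $q\le-\kappa^2/6\le-3\eta$.

Suppose now $\|g\|_*<\kappa$. Starting from $s_0=0$ and $b_0=g$, compute
\[
h_l=-M^{-1}b_l,\qquad w_l=s_l+\tfrac12h_l,\qquad s_{l+1}=s_l+h_l,\qquad b_{l+1}=\hat T[w_l,h_l],
\]
and continue as long as $\|b_{l+1}\|_*\le\frac12\|b_l\|_*$. In every round that is reached, $\|h_l\|_M=\|b_l\|_*\le2^{-l}\kappa$ and $\|s_l\|_M,\|w_l\|_M\le2\kappa$. The vectors $r_l=\nabla q(s_l)+2s_l$ satisfy $r_0=b_0$ and $r_{l+1}=r_l-b_l+T[w_l,h_l]$. Summing the errors of the products gives $\|r_l-b_l\|\le4\kappa^2\eta\le\eta$. If we reach $l=\lceil\frac12\log_2\|M\|\rceil=\bigO(\log(2/\epsilon))$, then $\|b_l\|\le\|M\|^{1/2}\|b_l\|_*\le\kappa$. Hence $\|\nabla f(x+s_l)\|\le5\kappa+4\eta\le1$.

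If instead the test fails in round $l$, put
\[
a_1=\frac{w_l}{2\kappa},\qquad a_2=\frac{h_l}{\|h_l\|_M},\qquad a_3=\frac{M^{-1}b_{l+1}}{\|b_{l+1}\|_*}.
\]
These vectors have $M$-norm at most one, and $T[a_1,a_2,a_3]\ge(\frac12-2\kappa\eta)/(2\kappa)\ge40$. By polarization, one of the eight vectors $h=\frac13(\pm a_1\pm a_2\pm a_3)$ has $\frac16T[h]^3\le-40/27$. For this vector, $q(h)\le\kappa+\frac12-\frac{40}{27}\le-3\eta$.
\end{proof}

Algorithm~\ref{alg} repeats this step. It draws a full gradient batch only once every $\lambda$ iterations, and in between it updates an earlier estimate.

\begin{algorithm}[ht]
\caption{Tensor method with gradient transport}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a power of two $\lambda\le\bK$. Set $x_0=0$.
\FOR{$i=0,1,\dots,\lceil100\bK/\eta\rceil$}
\STATE If $\lambda$ divides $i$, let $g_i$ be the mean of $\tO(n_1)$ gradient samples at $x_i$.
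\STATE Otherwise let $t$ be the largest power of two dividing $i$. Obtain $g_i$ by adding to $g_{i-t}$ an estimate of $\nabla f(x_i)-\nabla f(x_{i-t})$ from Lemma~\ref{lem:hess} or Lemma~\ref{lem:tens}.
\STATE Apply Lemma~\ref{lem:step} at $x_i$ to obtain $s$. Use the mean of $\tO(n_2)$ Hessian samples as $B$, and $\tO(n_3)$ new tensor samples for each product.
\STATE If stationarity is certified, return $x_i+s$. Otherwise set $x_{i+1}=x_i+s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Meeting the accuracy condition with fewer gradients}
\label{sec:sampling}

\paragraph{Auxiliary results.}
If $X_l$ are independent centered vectors with $\|X_l\|\le a_l$, then
\begin{equation}
P\Big(\Big\|\sum_lX_l\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_la_l^2}\Big)
\label{eq:hoeffding}
\end{equation}
\citep{pinelis}. For symmetric $d\times d$ matrices the same holds with right-hand side $2d\exp(-r^2/(8\sum_la_l^2))$ \citep{tropp}.

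We call an estimate \emph{accurate} if its error is at most $\eta/(1+\log_2\lambda)$ with probability at least $1-c\epsilon^3$, for a sufficiently small $c$. For the next two lemmas, fix $x$ and $h$ with $\|h\|\le t$, where $1\le t\le\lambda$, and let $G(r)=\nabla f(x+rh)$. We must estimate $G(1)-G(0)$. Note that $G''(r)=\nabla^3f(x+rh)[h]^2$ is $t^3$-Lipschitz.

\subsection{Transport by Hessians}

\begin{lemma}
\label{lem:hess}
An accurate estimate of $G(1)-G(0)$ can be computed from $\tO(t^2n_2)$ Hessian samples at $\tO(t^{6/5})$ points.
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $m$ equal cells. In each cell draw a uniform point $r$, let $r'$ be its reflection in the midpoint, and form $(G'(r)+G'(r'))/(2m)$. This is unbiased for the integral of $G'$ over the cell. It is exact for affine $G'$, so its error is at most $t^3/m^3$. By \eqref{eq:hoeffding}, the total error is $\tO(t^3m^{-5/2})$, and $m=\tO(t^{6/5})$ suffices.

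Now replace each $G'(r)=\nabla^2f(x+rh)h$ by a mean of $\lceil N/(2m)\rceil$ samples. Given the points, each sample contributes a centered error of norm at most $2t\sqrt{n_2}/N$, with the weights summing to one. So $N=\tO(t^2n_2)$ suffices.
\end{proof}

\subsection{Transport by tensors}

Third derivatives determine $G$ only up to an affine function. We recover the missing slope from two small gradient batches placed far apart on the same line.

\begin{lemma}
\label{lem:tens}
An accurate estimate of $G(1)-G(0)$ can be computed from $\tO(tn_1/\lambda)$ gradient samples and from $\tO(t^3\lambda n_3)$ third-derivative samples at $\tO(t^{4/3}\lambda^{2/3})$ points.
\end{lemma}

\begin{proof}
Let $\rho=\sqrt{\lambda/t}\ge1$. Eliminating $G'(0)$ between the Taylor formulas for $G(1)$ and $G(\rho)$ gives
\[
G(1)-G(0)=\frac{G(\rho)-G(0)}{\rho}-\int_0^\rho w(r)G''(r)\,dr,\qquad w(r):=1-\frac r\rho-(1-r)_+\in[0,1].
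\]
By \eqref{eq:hoeffding}, the quotient requires $\tO(n_1/\rho^2)$ gradient samples; note that $n_1/\rho^2\ge1$.

For the integral, divide $[0,\rho]$ into $m$ equal cells. In each cell draw $r$ with density proportional to $w$, and multiply $G''(r)$ by the integral of $w$ over the cell. This is unbiased and has error at most $t^3(\rho/m)^2$. The total error is $\tO(t^3\rho^2m^{-3/2})=\tO(t^2\lambda m^{-3/2})$, so $m=\tO(t^{4/3}\lambda^{2/3})$ suffices. Replacing each $G''(r)$ by a mean of $\lceil N/m\rceil$ samples adds an error $\tO(\rho t^2\sqrt{n_3/N})$, so $N=\tO(t^3\lambda n_3)$ suffices.
\end{proof}

\begin{theorem}[Upper bounds]
\label{th:upper}
Let Assumption~\ref{a:smooth} hold, $\epsilon\le1/2$ and $1\le\lambda\le\bK$. Problem~\eqref{eq:problem} can be solved with probability at least $1-\epsilon$ using $\bigO(\bK)$ function values and either of the budgets
\[
\tO\big(\lambda^{1/5}\bK,\ \bN_1/\lambda,\ \lambda\bN_2,\ \bN_3\big),
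\qquad\qquad
\tO\big(\lambda\bK,\ \bN_1/\lambda,\ \bN_2,\ \lambda^3\bN_3\big).
\]
\end{theorem}

\begin{proof}
Round $\lambda$ down to a power of two and run Algorithm~\ref{alg}. Steps have length at most one, so $\|x_i-x_{i-t}\|\le t$. Each $g_i$ is a sum of at most $1+\log_2\lambda$ accurate estimates. By the concentration bounds above and a union bound, Condition~\ref{cond} holds at all iterates with probability at least $1-\epsilon$. Lemma~\ref{lem:step} and \eqref{eq:rescaled} then force the algorithm to return a stationary point.

Lines 3 and 5 cost $\tO(\bK,\bN_1/\lambda,\bN_2,\bN_3)$ in total. Line 4 is executed $\bigO(\bK/t)$ times for each power of two $t<\lambda$. Multiplying by the costs in Lemma~\ref{lem:hess} or Lemma~\ref{lem:tens} and summing over $t$ gives the two budgets.
\end{proof}

\section{Worst-case lower bound}

\paragraph{Proof idea.}
The hard function has $D$ stages of length $\ell\approx\lambda\epsilon^{1/3}$. To leave a stage, the algorithm must approximate a hidden vector $u$, which enters the $j$-th derivative with size $\epsilon\ell^{1-j}$. We choose an order $k\in\{2,3,4\}$. Derivatives of order below $k$ hide $u$ in the sampling noise. Derivatives of order at least $k$ hide it in a rough random field that is part of $f$ itself. No batch size averages this field away; only visiting many points does. The three choices of $k$ give the three cases of Theorem~\ref{th:lower}.

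\subsection{The hard instance}

We return to the original units. Fix $k\in\{2,3,4\}$ and an integer $Q\ge\epsilon^{-2}$, which will bound the number of calls. Assume $\epsilon\le c$ and $1\le\lambda\le c\bK$, and set
\begin{gather*}
m=\lceil2\lambda^{6/(9-2k)}\rceil,\qquad \ell=C_0\lambda\epsilon^{1/3},\qquad D=\lfloor c_0\bK/\lambda\rfloor,\qquad d=(D+1)Q^3,\\
\tau=c_1\sqrt{\frac m{d\log Q}},\qquad \tau'=\frac{c_1}{\sqrt{d\log Q}} .
\end{gather*}
The absolute constants are chosen in the order $c_1,C_0,c_0$, then $c_2$ (introduced below), and finally $c$. Thus $D\ge1$, the ratio $D/Q$ is as small as we wish, $1/Q\le\ell\le Q$, and $m,2d\le Q^4$. In this section the variable is a pair $(x,y)\in\R^d\times\R^d$. We write $\E_\omega$ for the average over $\omega\in\{\pm1\}^d$. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

\paragraph{Pieces.}
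For $l=1,\dots,m$, let
\[
\beta_l(r)=\sum_{i\equiv l\bmod m}\big[\chi(mr/\pi-i+1)-\chi(mr/\pi-i)\big].
\]
These functions are $\pi$-periodic and sum to one. Say that $l$ is \emph{present} at $r$ if $\beta_l$ or one of its derivatives is nonzero at $r$. At most two indices are present at any point. On functions with $\psi(r+\pi)=-\psi(r)$, the operator $\mathcal I\psi(r)=-\frac12\int_r^{r+\pi}\psi$ inverts differentiation. Define $\phi_l=\mathcal I^k(\beta_l\sin^{(k)})$. The $\phi_l$ are $2\pi$-periodic and $\sum_l\phi_l=\sin$. Since $\beta_l$ is supported on a $2/m$ fraction of each period,
\begin{equation}
|\phi_l^{(j)}(r)|\le
\begin{cases}
C/m, & 0\le j<k,\\
Cm^{j-k}\,\mathbf 1\{l\text{ is present at }r\}, & k\le j\le5.
\end{cases}
\label{eq:pieces}
\end{equation}

\paragraph{One stage.}
Let $w_t=(-1)^t\binom6{3+t}/64$, so that $\sum_{t=-3}^3w_te^{\mathrm itr}=\sin^6(r/2)$. Draw $u\sim N(0,I_d/d)$ and independent standard Gaussians $g_{\omega,l}$. For $4\le z\le4+2\pi$ and $y\in\R^d$, define
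\begin{equation}
H(z,y)=\sum_{t=-3}^3w_t\,\E_\omega\sum_{l=1}^m\big(\ip u\omega+2^{d/2}\tau g_{\omega,l}\big)\,\phi_l\big(\ip\omega y+t(z-4)\big),
\label{eq:H}
\end{equation}
and let $H=0$ for other $z$. Because $\sum_tw_tt^j=0$ for $j\le5$, all derivatives of order at most five vanish at $z=4$ and $z=4+2\pi$. Hence $H\in C^5$. Put $z^*=4+\pi$.

\paragraph{The chain.}
Take independent copies $(u_s,H_s)$ for $s=1,\dots,D$. We use the following smooth functions, whose derivatives of orders one to four are bounded by absolute constants.
\begin{itemize}
\item A bump $b\ge0$ supported in $[-3,3]$, with $b'=1$ on $[-2,2]$.
\item A potential $\Lambda$ that vanishes on $[-1,1]$, with $|\Lambda'|\le a_0$ everywhere and $\Lambda'\le0$ on $[-2,2]$. Its slope is $-a_0$ on $(-\infty,-2]\cup[2,z^*-0.1]$ and $a_0$ on $[z^*+0.1,\infty)$. The constant $a_0$ is fixed in Lemma~\ref{lem:geometry}.
\item A radial function $\Pi\ge0$ with $\Pi(y)=15\|y\|^2$ for $\|y\|\le0.1$ and $\|\nabla\Pi\|\ge3$ elsewhere.
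\item Gates $\Gamma_s(y)=\Gamma(\|30y-u_s\|^2)$, where $\Gamma$ is nonincreasing, equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac14,\infty)$.
\end{itemize}
For $z\in\R^{D+1}$, define
\begin{align*}
U_s(z,y)&=\Big[1-\chi\Big(\sum_{i>s}\chi(z_i-3)^2\Big)\Big]\Big[H_s(z_s,y)+\chi(z_s-4)\,\Gamma_s(y)\,b(z_{s+1})\Big],\\
F(z,y)&=\sum_{i=1}^{D+1}\Lambda(z_i)-b(z_1)+\Pi(y)-\sum_{s=1}^DU_s(z,y).
\end{align*}

Split $\R^d$ into $D+1$ coordinate blocks of size $Q^3$. Let $v_i$ be a uniform unit vector in block $i$, drawn independently of everything else. Let $\varrho(r)=1-\chi((r-1)/3)$, and let $W$ be given by $W(0)=0$ and $W'(r)=C_1\sqrt D\,\chi(2r/Q-1)$ for a large absolute constant $C_1$. Our objective is
\begin{equation}
\begin{gathered}
z_i(x)=\varrho(\|x\|^2/Q^2)\ip{v_i}x,\qquad \bar F(x,y)=F(z(x),y)+W(\|x\|),\\
f(x,y)=10\,\epsilon\ell\,\bar F(x/\ell,y/\ell).
\end{gathered}
\label{eq:f}
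\end{equation}

\paragraph{The components.}
The $n=40Q^2$ components are $f\pm\xi_i$, where $\xi_1,\dots,\xi_{n/2}$ are independent copies of a centered Gaussian field $\xi$. For $k=2$ we take $\xi(x,y)=\ip gy/(4\sqrt d)$ with $g\sim N(0,I_d)$.

For $k\ge3$, let $\theta=(t,\omega',\omega)$ have three independent entries. Here $t$ is uniform on $\{0,1,2,3\}$, $\omega$ is uniform on $\{\pm1\}^d$, and $\omega'$ has finite support and the moments of $N(0,I_d)$ up to degree ten (a product Gauss--Hermite rule). With $p_\theta$ the probability of $\theta$ and with independent standard Gaussians $g_\theta,g'_\theta$, set
\[
\xi(x,y)=\tau'\varrho\Big(\frac{\|x\|^2}{9Q^2\ell^2}\Big)\sum_\theta\sqrt{p_\theta}\,\big(g_\theta\cos+g'_\theta\sin\big)\big(t\ip{\omega'}x+\ip\omega y\big).
\]

\subsection{Auxiliary lemmas}

We first check that the instance is admissible and locate its stationary points. Two standard facts about Gaussians, Lemmas~\ref{lem:sup} and~\ref{lem:posterior}, are proved in the appendix.

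\begin{lemma}
\label{lem:H}
With probability at least $1-Ce^{-cd}$, all of the following hold:
\begin{enumerate}
\item[(a)] $\|u\|\le2$, $|H|\le C$, and $\|\nabla^jH\|\le C\lambda^{j-1}$ for $1\le j\le4$;
\item[(b)] $\|\nabla_yH\|\le2.05$ everywhere, and $\|\nabla_yH-u\|\le0.1$ when $|z-z^*|\le0.1$ and $\|y\|\le0.1$;
\item[(c)] $\|\nabla^j\xi\|\le1/2$ everywhere, for $1\le j\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $u$, and (c) for $k=2$, are chi-square tail bounds. On $4\le z\le4+2\pi$ write $H=S+Z$, where $Z$ collects the terms with $g_{\omega,l}$ and
\[
S(z,y)=\sin^6\Big(\frac{z-4}2\Big)\,\E_\omega\big[\ip u\omega\sin\ip\omega y\big].
\]
By the H\"older and Khintchine inequalities, $\|\nabla^jS\|\le C$ for $j\le4$, and $\|\nabla_yS\|\le\|u\|$. Since $\E_\omega\ip\omega a^4\le3\|a\|^4$,
\[
\big\|\E_\omega[\omega\ip u\omega\cos\ip\omega y]-u\big\|\le\tfrac32\|u\|\|y\|^2 .
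\]
The factor $\sin^6$ is at least $0.99$ when $|z-z^*|\le0.1$. Thus $\|\nabla_yS-u\|\le0.05$ in the region named in (b).

By \eqref{eq:pieces} and the same two inequalities, a derivative of $Z$ of order $j\le5$ in unit directions has standard deviation at most $C\tau m^{-1/2}$ if $j<k$, and at most $C\tau m^{j-k}$ otherwise. The field is $2\pi$-periodic in each coordinate of $y$. Applying Lemma~\ref{lem:sup} on one period and taking $c_1$ small gives
\[
\|\nabla^jZ\|\le0.05\max\{1,m^{j-k+1/2}\},\qquad 0\le j\le4 .
\]
For $2\le j\le4$ we have $\frac{6}{9-2k}(j-k+\frac12)\le j-1$. This proves (a) and (b).

For (c) with $k\ge3$, consider $\xi$ without its cutoff. Its derivatives of order at most five in unit directions have standard deviation at most $C\tau'$. Apply Lemma~\ref{lem:sup} on $\{\|x\|\le6Q\ell\}\times[0,2\pi]^d$, and then use the product rule and $Q\ell\ge1$.
\end{proof}

Call the instance \emph{good} if these conclusions hold for every $H_s$ and every $\xi_i$.

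\begin{lemma}
\label{lem:geometry}
A good instance satisfies Assumption~\ref{a:smooth}. Moreover, $\|\nabla f(\ell x,\ell y)\|>\epsilon$ whenever $|z_{D+1}(x)|<1$.
\end{lemma}

\begin{proof}
\textbf{Smoothness.}
The function $U_s$ and its derivatives vanish unless $z_s>4$ and $z_i<4$ for all $i>s$. So at each point at most one $s$ contributes. The first factor of $U_s$ has bounded derivatives. Indeed, it varies only where $\Sigma=\sum_{i>s}\chi(z_i-3)^2\le1$; there $\|\nabla\Sigma\|^2\le C\Sigma\le C$, and the higher derivatives of $\Sigma$ are diagonal with bounded entries.

By Lemma~\ref{lem:H}(a), $|\partial_{z_i}F-\Lambda'(z_i)|$ is therefore bounded by a constant that does not depend on $a_0$. Choose $a_0$ so that this constant is at most $a_0-1$. We obtain $\|\nabla F\|\le C\sqrt D$ and $\|\nabla^jF\|\le C\lambda^{j-1}$ for $2\le j\le4$. The same bounds hold for $\bar F$, because $\|\nabla^jz\|\le CQ^{1-j}$ and $\sqrt D\le Q$. Also $\bar F(0)-\inf\bar F\le CD$. By \eqref{eq:f},
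\[
\|\nabla f\|\le C\epsilon^{1/3},\qquad \|\nabla^jf\|\le CC_0^{1-j}\epsilon^{(4-j)/3}\quad(2\le j\le4),\qquad f(0)-\inf f\le CC_0c_0 .
\]
Our choice of constants makes each of these at most $1/2$. Lemma~\ref{lem:H}(c) now gives Assumption~\ref{a:smooth}.

\textbf{Stationary points.}
Suppose that $\|\nabla\bar F(x,y)\|\le0.1$. The $x$-gradient of $F(z(x),y)$ has norm at most $C\sqrt D$, so for large $C_1$ we must have $\|x\|<Q$. There $z_i=\ip{v_i}x$. Since $z_i\partial_{z_i}F\ge0$ outside $[-2,z^*+0.1]$, we have $\ip{\nabla_zF}z\ge-CD$. If $\|x\|\ge Q/2$, the radial derivative then shows $W'(\|x\|)\le0.1+CD/Q\le0.2$; otherwise $W'(\|x\|)=0$. In both cases
\[
\|\nabla_zF\|\le0.3,\qquad\|\nabla_yF\|\le0.1 .
\]
By the choice of $a_0$, each $z_i$ lies in $(-2,2)$ or within $0.1$ of $z^*$. If all lie in $(-2,2)$, then $\partial_{z_1}F=\Lambda'(z_1)-1\le-1$, which is impossible. Let $s$ be the last index with $z_s$ near $z^*$, and suppose $s\le D$. Near the point in question,
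\[
F=\sum_i\Lambda(z_i)-b(z_1)+\Pi(y)-H_s(z_s,y)-\Gamma_s(y)b(z_{s+1}).
\]
Then $\partial_{z_{s+1}}F\le-\Gamma_s(y)$. Hence $\Gamma_s(y)<1$, and so $\|30y-u_s\|>1/4$.

If $\|y\|\ge0.1$, the gate vanishes near $y$, and $\|\nabla_yF\|\ge3-2.05$. If $\|y\|<0.1$, we use that $-b(z_{s+1})\nabla\Gamma_s$ is a nonnegative multiple of $30y-u_s$. Lemma~\ref{lem:H}(b) gives $\|\nabla_yF\|\ge\|30y-u_s\|-0.1>0.15$. Both cases are impossible. Therefore $s=D+1$ and $z_{D+1}>1$.
\end{proof}

Next we show that the noise can absorb the changes in derivatives that we will need to hide. Call a polynomial in $h'\in\R^d$ \emph{elementary} if it is a product of factors $\|h'\|^2$ and $\ip{a}{h'}$ with $\|a\|\le1$; the empty product is allowed.

\begin{lemma}
\label{lem:noise}
Let $k\ge3$ and $0\le i\le j\le3$. Fix a point with $\|x\|\le2Q\ell$, an elementary polynomial $B$ of degree $i$, and a function $\alpha:\{\pm1\}^d\to\R$. There is a shift of the coefficients $(g_\theta,g'_\theta)$, of squared norm at most $C\,\E_\omega[\alpha^2]/\tau'^2$, that changes the polynomial $\nabla^j\xi(x,y)[(h',h'')]^j$ by exactly
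\[
B(h')\,\E_\omega\big[\alpha(\omega)\ip\omega{h''}^{j-i}\big].
\]
\end{lemma}

\begin{proof}
The cutoff equals one near the point. The polynomial is therefore
\[
\tau'\sum_\theta\sqrt{p_\theta}\,\tilde g_\theta\,\big(t\ip{\omega'}{h'}+\ip\omega{h''}\big)^j,
\]
where $\tilde g_\theta$ is the component of $(g_\theta,g'_\theta)$ along some unit vector. Shifting $\tilde g_\theta$ by $\sqrt{p_\theta}\,\Psi(\theta)/\tau'$ has squared norm $\E\Psi^2/\tau'^2$ and adds $\E[\Psi\,(t\ip{\omega'}{h'}+\ip\omega{h''})^j]$.

By Vandermonde inversion there is a bounded function $R(t)$ with $\E[R(t)t^{i'}]=\mathbf 1\{i'=i\}$ for $0\le i'\le3$. Let $a_1,\dots,a_r$ be the vectors in the linear factors of $B$, and let $V(\omega')$ be the Wick product of the $\ip{a_l}{\omega'}$. It satisfies $\E V^2\le r!$ and $\E[V\varphi]=\E[\partial_{a_1}\cdots\partial_{a_r}\varphi]$ for polynomials $\varphi$ of degree at most three. These Gaussian facts involve only moments that $\omega'$ matches. It follows that $\E[V\ip{\omega'}{h'}^i]=\nu B(h')$ for a constant $\nu\ge1$. Now take $\Psi=R(t)V(\omega')\alpha(\omega)/(\nu\binom ji)$ and expand the $j$-th power.
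\end{proof}

\paragraph{An idealized run.}
Fix an algorithm and its seed. We may assume that it respects its budgets and makes at most $Q$ calls whatever the answers are. Append its output as one more value call, and write its query points as $(\ell x,\ell y)$.

Let $f^{[s]}$ be obtained from $f$ by replacing $\Gamma_s$ and all $z_i$ with $i>s$ by zero. It depends on stage $s$ only through the additive term $-10\epsilon\ell H_s$, and it does not depend on later stages or on $v_i$ for $i>s$. Moreover,
\begin{equation}
f=f^{[s]}\text{ near }(\ell x,\ell y)\quad\text{if }\|30y-u_s\|>\tfrac12\text{ and }|z_i(x)|<1\text{ for all }i>s.
\label{eq:agree}
\end{equation}

The idealized run starts in phase $1$. If a call made in phase $s$ has $\|30y-u_s\|\le\frac12$, the phase ends and the unanswered call is passed to phase $s+1$. The run is halted if phase $D$ ends. Any other call in phase $s$ is answered from $f^{[s]}$, with a new independent copy of $\xi$ added if it is a derivative call.

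A point is \emph{active} in phase $s$ if $4<z_s(x)<4+2\pi$. We say that phase $s$ is \emph{cheap} if it ends and the calls answered during it respect the following limits:
\begin{equation}
\begin{aligned}
&\text{at most }c_2\lambda^{2j-2}n_j/\log Q\text{ samples of each order }1\le j<k,\\
&\text{at most }c_2m/\log Q\text{ distinct active points with a call of order at least }k.
\end{aligned}
\label{eq:limits}
\end{equation}

\begin{lemma}
\label{lem:phase}
For sufficiently small $c_2$, each phase is cheap with probability at most $(Q+1)e^{-cd}$.
\end{lemma}

\begin{proof}
Condition on all $v_i$, on the earlier stages, and on the run up to the start of phase $s$. The vector $\Xi$ that consists of $\sqrt d\,u_s$, the coefficients $g_{\omega,l}$ of $H_s$, and the coefficients of the unused copies of $\xi$ is still standard Gaussian.

Consider the continuation in which the phase never ends and which stops just before answering a call that would violate \eqref{eq:limits}. Its answers are adaptively chosen affine functions of $\Xi$. If the phase is cheap, one of at most $Q+1$ guesses $30y$ in this continuation is within $1/2$ of $u_s$. It thus suffices to verify the hypothesis of Lemma~\ref{lem:posterior} for an arbitrary transcript that respects \eqref{eq:limits}. We shift $u_s$ by a vector $e$ and compensate in the other coordinates of $\Xi$.

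\textbf{Shifting the pieces.}
Let $\mathcal L_\omega$ be the set of indices present at some $\ip\omega y+t(z_s(x)-4)$, where $|t|\le3$ and $(x,y)$ ranges over the points counted in the second line of \eqref{eq:limits}. Then $|\mathcal L_\omega|\le14c_2m/\log Q$. For $l\in\mathcal L_\omega$, shift $g_{\omega,l}$ by $-2^{-d/2}\ip e\omega/\tau$. The squared norm of this shift is
\[
\tau^{-2}\,\E_\omega\big[|\mathcal L_\omega|\ip e\omega^2\big]\le Cc_2d\|e\|^2 .
\]
Answers at inactive points do not change. On the active range, \eqref{eq:H} shows that $H_s$ changes by
\[
\dot H(z,y)=\sum_tw_t\,\E_\omega\big[\ip e\omega\,\psi_\omega(\ip\omega y+t(z-4))\big],\qquad\psi_\omega:=\sum_{l\notin\mathcal L_\omega}\phi_l .
\]
By \eqref{eq:pieces}, $|\psi_\omega^{(r)}|\le C$ for $r<k$. For $r\ge k$, the derivative $\psi^{(r)}_\omega$ vanishes at every argument that arises in a call of order at least $k$.

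Let $E$ be the subspace of those $e$ for which $\dot H=\partial_z\dot H=0$ at all answered points. Then $\dim E\ge d-2(Q+1)\ge0.9d$. From now on let $e\in E$, so that all function values are unchanged.

\textbf{Shifting the noise, $k=2$.}
By the chain rule, a derivative of order $j\ge2$ of $\dot H(z_s(x),y)$ consists of $\partial_z\dot H\,\nabla^jz_s$ and of terms containing some $\psi_\omega^{(r)}$ with $r\ge2$. All of these vanish at calls of order $j$. A gradient sample changes only in its $y$-part, by a vector of norm at most $C\epsilon\|e\|$ (Cauchy--Schwarz). A shift of its noise vector $g$, of squared norm at most $C\epsilon^2d\|e\|^2$, cancels this change. By \eqref{eq:limits}, the total is at most $Cc_2d\|e\|^2$.

\textbf{Shifting the noise, $k\ge3$.}
At an active point $\|x\|\le2Q$. There, $\nabla^iz_s(x)[h']^i$ is a combination of boundedly many elementary polynomials with coefficients $\bigO(Q^{1-i})$. By the chain rule, the $j$-th derivative of $\dot H(z_s(x),y)$ along $(h',h'')$ is a sum of boundedly many terms
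\[
\bigO(Q^{r-j})\;B(h')\;\E_\omega\big[\ip e\omega\,\psi_\omega^{(r)}(\ip\omega y+t(z_s-4))\,\ip\omega{h''}^{j-\deg B}\big],
\]
where $1\le r\le j$ and $B$ is elementary. If $j<k$, every $\psi^{(r)}_\omega$ here is bounded. If $j\ge k$, the terms with $r\ge k$ vanish and the remaining ones carry a factor $\bigO(1/Q)$.

Passing from $\bar F$ to $f$ multiplies these terms by $10\epsilon\ell^{1-j}$, whose square is at most $C/(\lambda^{2j-2}n_j)$. By Lemma~\ref{lem:noise}, the change in one sample of order $j$ is cancelled by a shift of its own copy of $\xi$, of squared norm at most
\[
\frac{Cd\log Q}{\lambda^{2j-2}n_j}\,\|e\|^2\quad\text{if }j<k,
\qquad\qquad
\frac{Cd\log Q}{Q^2}\,\|e\|^2\quad\text{if }j\ge k.
\]
By \eqref{eq:limits}, the sum over all samples is at most $C(c_2+Q^{-1}\log Q)\,d\|e\|^2$.

In both cases the whole shift leaves every answer unchanged. Including the part $\sqrt d\,e$, its squared norm is at most $2d\|e\|^2$ when $c_2$ and $\epsilon$ are small. Lemma~\ref{lem:posterior} and a union bound complete the proof.
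\end{proof}

\subsection{Main result}

\begin{theorem}[Lower bound]
\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $\epsilon\le c$ and $1\le\lambda\le c\bK$, let $Q\ge\epsilon^{-2}$ be an integer, and put $\gamma=c/\log Q$. Consider a randomized algorithm that makes at most $Q$ calls. Suppose that its budgets satisfy $N_1\le\gamma\bN_1/\lambda$ and at least one of
\begin{enumerate}
\item[(i)] $K\le\gamma\lambda^{1/5}\bK$;
\item[(ii)] $N_2\le\gamma\lambda\bN_2$ and $K\le\gamma\lambda\bK$;
\item[(iii)] $N_2\le\gamma\lambda\bN_2$ and $N_3\le\gamma\lambda^3\bN_3$.
\end{enumerate}
Then there is an instance satisfying Assumption~\ref{a:smooth}, of dimension at most $Q^4$ and with $n=40Q^2$, on which the output has $\|\nabla f\|>\epsilon$ with probability at least $0.9$. In case (i), all components of this instance have the same Hessian, so that calls of orders two and three are exact.
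\end{theorem}

\begin{proof}
Use the random instance above with $k=2,3,4$ in cases (i), (ii), (iii), respectively. The first time a pair $f\pm\xi_i$ is drawn, its noise is a new copy of $\xi$, by symmetry. We may therefore give the real and the idealized run the same noise until some pair is drawn twice. We exclude four events.
\begin{enumerate}
\item The instance is not good. By Lemma~\ref{lem:H}, this has probability at most $C(D+n)e^{-cd}$.
\item Some pair is drawn twice. This has probability at most $\binom Q2/(20Q^2)\le1/40$.
\item A call answered in some phase $s$ has $|z_i(x)|\ge1$ for some $i>s$. The idealized run before phase $i$ is independent of $v_i$, and $z_i(x)$ is the inner product of $v_i$ with a vector of norm at most $2Q$. By concentration on the sphere of $\R^{Q^3}$, this event has probability at most $2D(Q+1)e^{-Q/8}$.
\item Some phase is cheap. By Lemma~\ref{lem:phase}, this has probability at most $D(Q+1)e^{-cd}$.
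\end{enumerate}
For small $\epsilon$ these probabilities sum to less than $0.1$. Assume that none of the events occurs.

Since the third event is excluded, no point is active in two phases in which it is queried. The limits in \eqref{eq:limits}, multiplied by $D$, are at least constant multiples of
\[
\frac{\lambda^{2j-3}\bN_j}{\log Q}\quad(1\le j<k)
\qquad\text{and}\qquad
\frac m\lambda\cdot\frac{\bK}{\log Q}.
\]
Here $m/\lambda\ge\lambda^{1/5}$ for $k=2$ and $m/\lambda\ge\lambda$ for $k=3$. For $k=4$ the limit on points cannot be exceeded, since there are no calls of order four. Thus at most three limits are relevant. For small $c$, the hypotheses allow each of them to be exceeded in at most $D/4$ phases. As no phase is cheap, at most $3D/4$ phases end.

By \eqref{eq:agree}, the real and idealized runs therefore coincide to the last call. In particular, the output has $|z_{D+1}|<1$, and it is not $\epsilon$-stationary by Lemma~\ref{lem:geometry}. So with probability at least $0.9$ the instance is good and the algorithm fails. Averaging over the seed and then fixing the instance proves the theorem. For $k=2$ the field $\xi$ is linear, which gives the last statement.
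\end{proof}

\begin{corollary}[Exchange rates]
\label{cor:main}
Let $\epsilon\le c$ and $J,A_2,A_3\ge1$, and put
\[
\lambda^*=\max\big\{\min\{A_2,J^5\},\ \min\{A_3^{1/3},J\}\big\}.
\]
\begin{enumerate}
\item[(a)] If $\lambda^*\le\bK$, budgets $\tO(J\bK,\bN_1/\lambda^*,A_2\bN_2,A_3\bN_3)$ suffice to solve \eqref{eq:problem} under Assumption~\ref{a:smooth} with probability at least $1-\epsilon$.
\item[(b)] Let $Q\ge\epsilon^{-2}$ be an integer with $\lambda^*\log^5Q\le c\bK$. Suppose that an algorithm with at most $Q$ calls and budgets $(J\bK,N_1,A_2\bN_2,A_3\bN_3)$ solves \eqref{eq:problem} with probability at least $1/2$ on every instance of dimension at most $Q^4$ that satisfies Assumption~\ref{a:smooth}. Then
\[
N_1\ge\frac{c\,\epsilon^{-10/3}}{\lambda^*\log^6Q}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{th:upper} with $\lambda=\lambda^*$ and the transport that attains the maximum. For (b), take $\gamma$ from Theorem~\ref{th:lower} and $\lambda=\lambda^*\gamma^{-5}$. If $J^5\le\lambda^*$, case (i) holds. Otherwise $A_2\le\lambda^*$. Then case (ii) holds if $J\le\lambda^*$, and case (iii) holds if $A_3^{1/3}\le\lambda^*$; one of these two inequalities is true. Hence $N_1>\gamma\bN_1/\lambda$.
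\end{proof}

\paragraph{Consequences for STM.}
On the instance of case (i), a batch of Hessians or tensors at one point is equivalent to a single call. This case therefore also covers the dimension-dependent batches of STM. With $Q=\mathrm{poly}(1/\epsilon)$, any fresh-sample method that keeps $K=\bigO(\epsilon^{-4/3})$ needs $\Omega(\epsilon^{-10/3}/\log^6(1/\epsilon))$ gradients.

If samples of all orders are counted together, $J\bK$ points require $\epsilon^{-3}+J^{-5}\epsilon^{-10/3}$ samples up to logarithms. The first term comes from case (iii) with $\lambda=\epsilon^{-1/3}$ and the second from case (i). Transport by Hessians with $\lambda=\min\{J^5,\epsilon^{-1/3}\}$ attains this bound. In particular, the total $\epsilon^{-3}$ first becomes possible at about $\epsilon^{-7/5}$ points.

\paragraph{Limitations.}
The lower bound does not apply to methods that evaluate one component at several points, to sums small enough for full passes, or to low dimension. Since it concerns first-order stationarity, it also holds for the third-order critical points sought by STM. Our algorithms, however, guarantee only first-order stationarity. We claim no matching upper bound when $J$, $A_2$ or $A_3$ is below one.

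\section{Conclusion}

For methods that use fresh samples in high dimension, we found up to logarithms how many gradients are needed once the other budgets are at least those of STM. Hessians replace gradients at a linear rate and third derivatives at a cube-root rate. Each exchange has its own price in evaluation points, and combining the two gains at most logarithmic factors. It remains open whether the same rates can be attained for third-order critical points with only logarithmic dependence on the dimension.

\appendix
\section{Two Gaussian lemmas}

\begin{lemma}
\label{lem:sup}
Let $X$ be a finite linear combination of smooth functions with independent standard Gaussian coefficients, defined on a convex set $\Omega\subset\R^N$ of diameter at most $M$, where $M\ge2$. Fix $0\le j\le4$. Suppose that its derivatives of orders $j$ and $j+1$ in unit directions have standard deviations at most $\sigma$ and $M\sigma$ on $\Omega$. Then $\sup_\Omega\|\nabla^jX\|\le C\sigma\sqrt{N\log M}$ with probability at least $1-2e^{-N}$.
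\end{lemma}

\begin{proof}
Consider the Gaussian process $\nabla^jX(w)[h_1,\dots,h_j]$, indexed by $w\in\Omega$ and unit vectors $h_i$. Its canonical distance is at most $\sigma(M\|w-w'\|+\sum_i\|h_i-h_i'\|)$. For $0<a\le2$, its covering number at radius $a\sigma$ is therefore at most $(CM^2/a)^{5N}$. Dudley's entropy bound shows that its expected supremum is at most $C\sigma\sqrt{N\log M}$. By the Borell--TIS inequality, the supremum exceeds its mean by $\sigma\sqrt{2N}$ with probability at most $e^{-N}$; see \citet{adler} for both results. The same applies to $-X$.
\end{proof}

\begin{lemma}
\label{lem:posterior}
Let $\Xi$ be a finite-dimensional standard Gaussian vector whose first $d$ coordinates are $\sqrt d\,u$. A bounded number of linear functionals of $\Xi$ are observed, each chosen from the earlier observations. Suppose that every transcript admits a subspace $E\subset\R^d$ with $\dim E\ge0.9d$ and the following property: for each $e\in E$, some vector $w_e$ with first $d$ coordinates $\sqrt d\,e$ and $\|w_e\|^2\le2d\|e\|^2$ is annihilated by all observed functionals. Then every function $\hat u$ of the transcript satisfies $P(\|u-\hat u\|\le1/2)\le e^{-cd}$.
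\end{lemma}

\begin{proof}
By induction over the observations, $\Xi$ is Gaussian given the transcript, and its covariance is the orthogonal projection onto the common kernel of the functionals. Let $P_E$ be the projection onto $E$. For $a\in\R^d$ with $e=P_Ea\ne0$, testing against $w_e$ gives
\[
\mathrm{Var}\big(\ip au\mid\text{transcript}\big)\ge\frac{\ip ae^2}{\|w_e\|^2}\ge\frac{\|P_Ea\|^2}{2d}.
\]
Conditionally, $u$ therefore has the law of $u'+g/\sqrt{2d}$, where $g$ is standard Gaussian on $E$ and independent of $u'$. Project onto $E$ and condition on $u'$. Among balls of a given radius, the centered one has the largest standard Gaussian measure. So the probability in question is at most $P(\|g\|^2\le d/2)$. This is at most $e^{-cd}$, since $\|g\|^2$ is chi-square with at least $0.9d$ degrees of freedom.
\end{proof}

\end{document}
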